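# Stable Localization of $K$ Arbitrarily Correlated Sources With a $2K$-Element Uniform Linear Array in Unknown Nonuniform Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study frequency estimation from multiple snapshots of a uniform linear array when the sources may be coherent and the sensor noises are uncorrelated but have unknown, unequal powers. With equal noise powers, spatial smoothing localizes any $K$ sources with $2K$ sensors, and no method can do so with fewer. With unequal powers it is in general inconsistent, and classical arguments need $3K$ sensors. We prove that $2K$ sensors still suffice, for all distinct frequencies and all source covariances with a positive diagonal. For damped exponentials, in contrast, exactly $3K$ are needed. For Gaussian data and a snapshot number $L$ at least a constant multiple of the array size, we construct an estimator whose error is at most $C\max\{\sigma,\sigma^2\}/\sqrt L$ with high probability. Here $\sigma^2$ is the largest noise power, and $C$ does not depend on the source correlations. After one Newton step, its asymptotic variance matches the worst-case Cramér–Rao bound for known noise powers, up to a factor that tends to one as $\sigma\to0$. The estimator requires a $K$-dimensional search. A search-free variant of ESPRIT has the same rate with $3K$ sensors, and with $2K+1$ sensors for almost all frequency sets.

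## I. Introduction

The number of sensors needed to localize $K$ sources is a basic question in array signal processing. For an $N$-element uniform linear array, $L$ snapshots are modeled as

$$Y=AS+E,\qquad A=[a(z_1),\dots,a(z_K)],\qquad a(z)=[1,z,\dots,z^{N-1}]^T. \tag{1}$$

The nodes $z_k=e^{i2\pi f_k}$ encode distinct frequencies $f_k\in[0,1)$, the matrix $S$ contains the source signals, and $E$ is noise. If the sources and the noise are uncorrelated, with covariances $\Sigma$ and $Q$, then each snapshot has covariance

$$R=X+Q,\qquad X=A\Sigma A^H. \tag{2}$$

Multipath propagation makes sources coherent, so $\Sigma$ may be singular.

The case of white noise, $Q=\sigma^2I$, is well understood. Spatial smoothing (SS) followed by ESPRIT recovers any $K$ sources when $N\ge2K$ [2]. Yang [1] proved that its error is then at most $C\max\{\sigma,\sigma^2\}/\sqrt L$ with high probability. In [1, Appendix A] he also observed that no such bound holds for the estimated signal subspace when the noise powers differ between sensors, because the leading eigenvectors of $R$ need not span the range of $A$. Smoothing does not repair this, since it only replaces $Q$ by another diagonal matrix.

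This leaves a natural question. Is the failure a defect of the algorithm, or do coherent sources need more sensors when the noise powers are unknown? There is a reason to expect the latter. Unknown noise powers erase the diagonal of $X$, and $K$ coherent sources can cancel each other at all but two of $3K-1$ sensors. The off-diagonal part of $R$ then contains only one nonzero conjugate pair of entries. Nevertheless, no additional sensor is needed.

**Theorem 1 (Informal).** *Let $N\ge2K$, let every source have positive power, and let $Q$ be diagonal and unknown, with largest entry $\sigma^2$. The following hold for arbitrary source correlations.*

1. *$R$ determines the frequencies, $\Sigma$ and $Q$. No smaller $N$ guarantees this.*
2. *For Gaussian data and $L$ at least a constant multiple of $N$, an estimator that is given only $Y$, $K$ and a confidence level has error at most $C\max\{\sigma,\sigma^2\}/\sqrt L$. The coefficient $C$ depends only on $N$, the frequencies, the smallest source power and the confidence level.*
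3. *For Gaussian data, one Newton step from this estimator gives an asymptotic variance that does not depend on the correlations. It exceeds the Cramér–Rao bound (CRB) for known $Q$ and the least favorable correlations by at most a factor $1+O(\sigma^2)$.*

The proofs rest on a test that does not involve $Q$. Steering a beamformer does not change the noise power at its output. Hence a beamformer with nulls at all the sources cannot be made quieter by steering. We show by interpolation that no other set of $K$ frequencies has this property, and the same argument yields the error bound.

### A. Relations to Prior Art

Identifiability in white noise is treated in [2]–[4]. Nonasymptotic bounds for ESPRIT appear in [1], [5], [6], and the Hadamard product that governs SS is studied further in [7]. These works do not remove the bias caused by unequal noise powers.

Many algorithms have been designed for nonuniform noise, including maximum likelihood [8], subspace methods [9] and smoothing methods for coherent sources [10]. To our knowledge, the best previous condition that guarantees identifiability for all frequencies and all $\Sigma$ is $N\ge3K$. It follows from the row-deletion criterion of factor analysis [11] or from cross-covariances between disjoint subarrays; see also [12]. The same arguments give $N\ge2K+1$ for almost all frequency sets. They do not use $|z_k|=1$, and Section VII shows that without this property $3K$ cannot be improved. Minimum trace factor analysis [13] is a convex alternative, but we show that it can require on the order of $K^2$ sensors.

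Several of our ingredients are classical. Canceling noise through a transformation that leaves its covariance invariant is the idea of covariance differencing [14], which was applied to diagonal noise in [15]. Those methods use the subspace of a difference matrix, whereas we use an inequality that holds for all steering angles. The beamformers of Section V have derivative constraints as in [16], and the link between Hermite interpolation and the accuracy of Prony systems is known [17]. The estimator of Section VI combines instrumental variables [18] with the Hadamard product technique of [1], [4].

### B. Notation

Sensors are indexed by $n=0,\dots,N-1$, and $e_n$ is the corresponding coordinate vector. The matrix $A_M$ consists of the first $M$ rows of $A$. The Euclidean and spectral norms are written $\|\cdot\|$, the $K$th singular value $\sigma_K(\cdot)$, and the Hadamard product $\odot$. Inequalities between Hermitian matrices are in the semidefinite order.

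A polynomial is identified with its coefficient vector. For Hermitian $G$ we write $\langle q,r\rangle_G=q^TG\bar r$, and $\|q\|_G^2=\langle q,q\rangle_G$ if $G\ge0$.

Differences of frequencies are taken modulo one. The matched distance $\mathrm{md}$ is the largest frequency error under the best labeling. The minimum separation of the frequencies is $\Delta$, with $\Delta=1/2$ if $K=1$. We use the inequality $|e^{i2\pi f}-e^{i2\pi f'}|\ge4|f-f'|$ without comment.

### C. Organization

Section II introduces the test and the estimator. Section III proves identifiability, and Section IV gives the error bounds. Section V compares the asymptotic variance with the CRB. Section VI presents the search-free estimator, and Section VII gives counterexamples. The longer proofs are in the appendices.

## II. The Steering Test

### A. Assumptions

- **A1:** The columns of $E$ are i.i.d. circular complex Gaussian with zero mean and covariance $Q=\mathrm{diag}(\sigma_0^2,\dots,\sigma_{N-1}^2)>0$.
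- **A2:** The columns of $S$ are i.i.d. circular complex Gaussian with zero mean and covariance $\Sigma\ge0$, where $\rho_k:=\Sigma_{kk}>0$ for all $k$.
- **A3:** $S$ and $E$ are independent.

We put $\sigma=\max_n\sigma_n$ and $\rho=\min_k\rho_k$. We assume $N\ge2K$ except in Section VII. Lemma 2 and Theorems 3 and 4 use only the stated structure of $Q$ and $\Sigma$, and not Gaussianity.

### B. The Test With Infinitely Many Snapshots

A *beam* is a polynomial $q$ of degree less than $N$. Its output on a snapshot $y=As+e$ is $q^Ty=\sum_kq(z_k)s_k+q^Te$, which has power $\|q\|_R^2$. For $|\lambda|=1$, the *steered beam* is $q^\lambda(\zeta)=q(\lambda\zeta)$. Steering changes only the phases of the coefficients, so $\|q^\lambda\|_Q=\|q\|_Q$ and

$$\|q\|_R^2-\|q^\lambda\|_R^2=\|q\|_X^2-\|q^\lambda\|_X^2. \tag{3}$$

A *candidate* is a tuple $\mathcal W=(w_1,\dots,w_K)$ of points on the unit circle. We define

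$$p_{\mathcal W}(\zeta)=\prod_k(\zeta-w_k),\qquad \kappa_k(\mathcal W)=\prod_{m\ne k}|w_k-w_m|,\qquad \kappa(\mathcal W)=\min_k\kappa_k(\mathcal W).$$

For the true nodes $\mathcal Z=(z_1,\dots,z_K)$ we write simply $p$, $\kappa_k$ and $\kappa$, and we put $\ell_j(\zeta)=p(\zeta)/(\zeta-z_j)$.

A candidate *passes the steering test* if

$$\|q\|_R\le\|q^\lambda\|_R\quad\text{for all beams }q\text{ divisible by }p_{\mathcal W}\text{ and all }|\lambda|=1. \tag{4}$$

The true nodes pass by (3), since $\|q\|_X=0$ whenever $q$ vanishes on $\mathcal Z$.

### C. The Estimator

Let $\widehat R=YY^H/L$, and let $q_\pm=q\pm q^\lambda$ be the sum and difference beams. Then $\|q\|_G^2-\|q^\lambda\|_G^2=\mathrm{Re}\langle q_-,q_+\rangle_G$. We measure the violation of (4) by the least number $\gamma(\mathcal W)\ge0$ such that

$$\mathrm{Re}\langle q_-,q_+\rangle_{\widehat R}\le\gamma(\mathcal W)\,\|q_-\|_{\widehat R}\,\|q_+\|_{\widehat R} \tag{5}$$

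for all $q$ and $\lambda$ as in (4). Given a confidence parameter $t>0$, put

$$\epsilon=\frac{3(\sqrt{3N}+t)}{\sqrt L}. \tag{6}$$

For $\epsilon<1$, the *steering estimator* is the best separated candidate that nearly passes the test:

$$\widehat{\mathcal Z}\in\arg\max\Big\{\kappa(\mathcal W):\ \gamma(\mathcal W)\le\frac{\epsilon}{1-\epsilon}\Big\}. \tag{7}$$

The feasible set is compact, so the maximum is attained unless the set is empty. In that case the output is arbitrary. The estimates $\hat f_k$ are given by $\hat z_k=e^{i2\pi\hat f_k}$.

## III. Identifiability With $2K$ Sensors

### A. An Interpolation Inequality

To refute a wrong candidate, we want a beam that vanishes on $\mathcal W$ and, after steering, vanishes on $\mathcal Z$. This appears to take $2K$ zeros, but $2K$ sensors provide only $2K-1$. We therefore steer one zero $w_k$ exactly onto a source $z_j$, so that it serves twice. There are $K$ choices of $w_k$, and the signal outputs of the resulting beams are values of a single polynomial of degree at most $K-1$.

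**Lemma 2.** *Let $\mathcal W$ have distinct points, fix $j$, and let $u$ be a polynomial of degree at most $N-2K$. For $k=1,\dots,K$, put*

$$\lambda_k=w_k/z_j,\qquad q_k(\zeta)=p_{\mathcal W}(\zeta)\,\ell_j(\zeta/\lambda_k)\,u(\zeta). \tag{8}$$

*Then $q_k$ is a beam, and $q_k^{\lambda_k}$ vanishes on $\mathcal Z$. If $z_j\notin\mathcal W$, then*

$$\sqrt{\rho_j}\,\kappa_j\,|u(z_j)|\le\sum_{k=1}^K\frac{\|q_k\|_X}{|z_j-w_k|\,\kappa_k(\mathcal W)}. \tag{9}$$

**Proof.** The degree of $q_k$ is at most $N-1$. The polynomial $q_k^{\lambda_k}(\zeta)=p_{\mathcal W}(\lambda_k\zeta)\ell_j(\zeta)u(\lambda_k\zeta)$ vanishes at $z_j$ through its first factor and at the other nodes through its second.

Write $\Sigma=GG^H$, and let $g_m$ be the $m$th row of $G$. Then $\|g_m\|^2=\rho_m$ and $\|q\|_X=\|\sum_mq(z_m)g_m\|$. The vector-valued polynomial

$$F(\mu)=\sum_mp_{\mathcal W}(z_m)\,\ell_j(\mu z_m)\,u(z_m)\,g_m$$

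has degree at most $K-1$. At the distinct points $\mu_k=z_j/w_k$ it satisfies $\|F(\mu_k)\|=\|q_k\|_X$. At $\mu=1$ only the term $m=j$ survives. Lagrange interpolation therefore gives

$$p_{\mathcal W}(z_j)\ell_j(z_j)u(z_j)g_j=F(1)=\sum_kF(\mu_k)\prod_{m\ne k}\frac{1-\mu_m}{\mu_k-\mu_m}.$$

The product has modulus $|p_{\mathcal W}(z_j)|/(|z_j-w_k|\kappa_k(\mathcal W))$. Taking norms and dividing by $|p_{\mathcal W}(z_j)|$ proves (9). ∎

The left side of (9) involves only the power of source $j$. This is why the correlations do not enter the bounds of Section IV.

### B. Uniqueness

**Theorem 3.** *Let $N\ge2K$. The following statements hold.*

1. *A candidate with distinct points passes the steering test if and only if it equals $\mathcal Z$ up to order.*
2. *Suppose that also $R=A'\Sigma'A'^H+Q'$, where $A'$ has $K'\le N/2$ distinct nodes on the unit circle, $\Sigma'\ge0$ has a positive diagonal, and $Q'\ge0$ is diagonal. Then $K'=K$ and, after relabeling, $(A',\Sigma',Q')=(A,\Sigma,Q)$.*

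**Proof.** We have seen that $\mathcal Z$ passes. Suppose that $\mathcal W$ passes, and take $u=1$ in Lemma 2. By (3) and (4), $\|q_k\|_X\le\|q_k^{\lambda_k}\|_X=0$ for every $k$. If $z_j\notin\mathcal W$, this contradicts (9). Hence $\mathcal W$ contains every $z_j$, which proves the first statement.

For the second, we may assume $K'\le K$ by symmetry. Extend the nodes $\mathcal Z'$ of $A'$ to a candidate $\mathcal W$ with distinct points by adding points outside $\mathcal Z$. Applying (3) to the primed model shows that $\mathcal W$ passes the test. Thus $\mathcal W=\mathcal Z$, no point was added, and $A'=A$ after relabeling.

Now $Q-Q'=A(\Sigma'-\Sigma)A^H$. Each column of this diagonal matrix lies in the range of $A$ and has at least $K$ consecutive zeros. Any $K$ consecutive rows of $A$ form an invertible matrix, so the column vanishes. Hence $Q'=Q$ and $\Sigma'=\Sigma$. ∎

## IV. Stability and Resolution of the Steering Estimator

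### A. A Deterministic Bound

A *Hermite beam* for source $j$ is a beam $h_j$ such that

$$h_j(z_k)=0,\qquad h_j'(z_k)=\delta_{jk},\qquad k=1,\dots,K. \tag{10}$$

Equivalently, $h_j=p\,\ell_ju_j$ with $\deg u_j\le N-2K$ and $u_j(z_j)=\ell_j(z_j)^{-2}$. It is unique if $N=2K$. Fix any choice of $h_1,\dots,h_K$, which is used only in the analysis, and define

$$\Gamma=\max_j\frac{\kappa_j\|u_j\|}{\sqrt{\rho_j}},\qquad \bar\nu_j=\frac{\|h_j\|_Q+\theta\sigma\|h_j\|}{\sqrt{\rho_j}}. \tag{11}$$

The number $\theta$ is specified in each theorem below.

**Theorem 4.** *Let $N\ge2K$, and suppose that $(1-\epsilon)R\le\widehat R\le(1+\epsilon)R$ for some $0\le\epsilon<1$. Then $\gamma(\mathcal Z)\le\epsilon/(1-\epsilon)$. Moreover, let $\mathcal W$ be any candidate with distinct points, and let $\eta$ and $\theta$ satisfy*

$$(1+\epsilon)\gamma(\mathcal W)+\epsilon\le\eta\le\frac12,\qquad \frac{4^{K+1}K^2N\,\Gamma\sigma\sqrt\eta}{\Delta\,\kappa(\mathcal W)}\le\theta\le1. \tag{12}$$

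*Then, after relabeling, for every $j$,*

$$|w_j-z_j|\le\min\Big\{\frac{\Delta}{4KN},\ 10\eta\big(\bar\nu_j+N\bar\nu_j^2\big)\Big\}. \tag{13}$$

**Proof.** See Appendix A. ∎

The theorem applies to a candidate produced by any method, whether or not it solves (7).

### B. Stability

We use the following standard fact [19, Example 6.2]. The sample covariance of $L\ge d$ standard Gaussian vectors in $\mathbb R^d$ is within $2\delta+\delta^2$ of $I$ in spectral norm with probability at least $1-2e^{-t^2/2}$, where $\delta=(\sqrt d+t)/\sqrt L$.

**Lemma 5.** *Assume A1–A3, $N\ge2K$, and $\epsilon\le1/5$ in (6). Write each snapshot as $[A\Sigma^{1/2},\,Q^{1/2}]\,\xi$, where $\xi$ is standard Gaussian in $\mathbb C^{K+N}$. With probability at least $1-2e^{-t^2/2}$, the sample covariance $\widehat C$ of the vectors $\xi$ satisfies $\|\widehat C-I\|\le\epsilon$. In particular, $(1-\epsilon)R\le\widehat R\le(1+\epsilon)R$.*

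**Proof.** We have $\xi=J\xi'$, where $J=2^{-1/2}[I,\ iI]$ satisfies $JJ^H=I$ and $\xi'$ is a real standard Gaussian vector of dimension $2(K+N)\le3N$. Apply the stated fact to $\xi'$. ∎

**Theorem 6.** *Assume A1–A3, $N\ge2K$, $\epsilon\le1/5$ in (6), and*

$$\theta:=\frac{7\cdot4^KK^2N\,\Gamma\sigma\sqrt\epsilon}{\Delta\,\kappa}\le1.$$

*With probability at least $1-2e^{-t^2/2}$, the steering estimator has $\mathrm{md}<\Delta/2$ and, after relabeling,*

$$|\hat f_j-f_j|\le7\epsilon\big(\bar\nu_j+N\bar\nu_j^2\big),\qquad j=1,\dots,K. \tag{14}$$

**Proof.** On the event of Lemma 5, $\mathcal Z$ is feasible in (7), so $\kappa(\widehat{\mathcal Z})\ge\kappa>0$. Also,

$$(1+\epsilon)\gamma(\widehat{\mathcal Z})+\epsilon\le\frac{2\epsilon}{1-\epsilon}\le\frac{5\epsilon}2\le\frac12.$$

Apply Theorem 4 with $\eta=5\epsilon/2$. ∎

### C. Resolution

Taking the Hermite beams of least degree makes every constant explicit.

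**Corollary 7.** *Assume A1–A3, $N\ge2K$ and $L\ge225(\sqrt{3N}+t)^2$, and put*

$$\tau=\frac{4^K\sigma}{\kappa^2\sqrt\rho}\le\frac{4\sigma}{(2\Delta)^{2K-2}\sqrt\rho}.$$

*With probability at least $1-2e^{-t^2/2}$, the following hold for the steering estimator.*

1. *If $49K^4N^2\epsilon\tau^2\le\Delta^2$, then $\mathrm{md}<\Delta/2$ and $\mathrm{md}\le7\epsilon(\tau+N\tau^2)$.*
2. *In all cases, $\mathrm{md}\le7\epsilon\tau+25K^4N^2\epsilon\tau^2/\Delta^2$.*

**Proof.** The bound on $\tau$ follows from $\kappa\ge(4\Delta)^{K-1}$. For constant $u_j$ we have $\|u_j\|=\kappa_j^{-2}$ and $\|h_j\|\le2^{2K-1}\kappa_j^{-2}$. Hence $\theta\le7K^2N\tau\sqrt\epsilon/\Delta$, and $\bar\nu_j\le\tau$ when $\theta\le1$. Theorem 6 gives the first statement. The second follows from the first when the condition there holds, and from $\mathrm{md}\le1/2$ when it fails. ∎

The second statement is the bound announced in Theorem 1. The first shows that the frequencies are resolved once $\sigma^2/(\rho\sqrt L)$ is below a multiple of $\Delta^{4K-2}$, where the multiple depends on $N$, $K$ and $t$. For small noise, the error bound grows at most like $\Delta^{-(2K-2)}$. This is the minimax exponent for a single snapshot of $K$ clustered sources [20].

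## V. Worst-Case Efficiency

We now ask how much accuracy is lost by not knowing $Q$. Let $h_j^\star$ be the Hermite beam of least noise power, and put

$$\nu_j=\|h_j^\star\|_Q/\sqrt{\rho_j}.$$

This number is $O(\sigma)$ and does not depend on the off-diagonal entries of $\Sigma$.

### A. A Lower Bound With Known Noise Powers

**Theorem 8.** *Assume A1–A3 and $N\ge2K$. Fix the frequencies, the source powers, $Q$ and an index $j$. There is a rank-one $\Sigma$ with these powers at which every locally unbiased estimator of $f_j$ has variance at least*

$$\frac{\nu_j^2}{8\pi^2L}. \tag{15}$$

*This holds even if the estimator knows $Q$ and knows that $\Sigma$ has rank one.*

**Proof.** See Appendix B. ∎

### B. One Newton Step

Given initial estimates $\hat f_k$, let $\hat h$ minimize $\|h\|_{\widehat R}$ subject to (10) at the nodes $\hat z_k$. We steer this beam toward its least output power by one Newton step:

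$$\hat\phi(\omega)=\big\|\hat h^{e^{i\omega}}\big\|_{\widehat R}^2,\qquad \tilde f_j=\hat f_j+\frac{\hat\phi'(0)}{2\pi\hat\phi''(0)}. \tag{16}$$

**Theorem 9.** *Assume A1–A3 and $N\ge2K$, and let $L\to\infty$ with the model fixed. If the initial errors are $o_P(L^{-1/4})$, then $\sqrt L(\tilde f_j-f_j)$ converges in distribution to a centered normal law with variance*

$$\frac{\nu_j^2\,(1+v_j\nu_j^2)}{8\pi^2}. \tag{17}$$

*Here $v_j\le(N-1)^2/4$ is the variance of the index $n$ under weights proportional to $\sigma_n^2|h^\star_{j,n}|^2$.*

**Proof.** See Appendix C. ∎

By Corollary 7, the steering estimator with $t=\log L$ is a valid initial estimate. Comparing (17) with (15), unknown noise powers cost at most a factor $1+N^2\nu_j^2/4$ in asymptotic variance. This comparison concerns the least favorable correlations, and for a particular $\Sigma$ the CRB can be smaller. With $h_j=h_j^\star$, fixed $t$ and large $L$, the finite-sample bound (14) exceeds the square root of (15) by a factor $O(\sqrt N)$ when $N\nu_j\le1$.

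## VI. Cross-Smoothing ESPRIT

Problem (7) is a nonconvex search in $K$ variables. With more sensors, a modified form of smoothing avoids the search.

Let $M=K+1$ and $P=N-K$, and consider the subarrays $I_m=\{m,\dots,m+K\}$ for $0\le m<P$. We correlate each subarray with the sensors outside it:

$$\mathcal H(R)=\big[R_{I_0,I_0^c},\ \dots,\ R_{I_{P-1},I_{P-1}^c}\big].$$

No diagonal entry of $R$ appears in this matrix. *Cross-smoothing ESPRIT* applies ESPRIT to the leading $K$-dimensional left singular subspace of $\mathcal H(\widehat R)$. Let $A_{I_m^c}$ consist of the rows of $A$ outside $I_m$, and put $\beta=\min_m\sigma_K(A_{I_m^c})$.

**Theorem 10.** *Let $N\ge2K+1$. Then $\beta>0$ for almost all frequency sets, and for all of them if $N\ge3K$. If $\beta>0$, A1–A3 hold and $\epsilon\le1/5$ in (6), then cross-smoothing ESPRIT satisfies*

$$\mathrm{md}\le\frac{2^{2K+6}K^{3/2}\sqrt{MP}}{\beta\,\rho\,\sigma_K^3(A_M)}\;\epsilon\,\big(2\sigma\|X\|^{1/2}+\sigma^2\big) \tag{18}$$

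*with probability at least $1-2e^{-t^2/2}$.*

**Proof.** See Appendix D. ∎

The exceptional frequency sets do not depend on $\Sigma$. Outside them, cross-smoothing ESPRIT followed by (16) attains the variance (17) without any search.

## VII. Counterexamples

The next proposition shows the limits of Theorem 3. Its first statement is classical [3].

**Proposition 11.** *The following statements hold.*

1. *If $N\le2K-1$, two disjoint sets of $K$ coherent sources can produce the same $R$, even in known white noise.*
2. *Suppose that the nodes may be any distinct nonzero complex numbers and that $Q$ is diagonal and unknown. Then $R$ determines the nodes of every $K$-source model if and only if $N\ge3K$.*
3. *Let $K$ be even and $N\le3K/2$. There are $K$ uncorrelated sources in white noise whose covariance $R$ is also produced by $K$ sources at other frequencies, with $\Sigma>0$, in nonuniform noise.*
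4. *If $N\le3K^2/16$, there are $K$ coherent sources for which $X$ does not have the least trace among positive semidefinite matrices with the same off-diagonal entries.*

**Proof.** See Appendix E. ∎

By the second statement, any method that covers all configurations with fewer than $3K$ sensors must use the fact that the nodes lie on the unit circle. By the third, the white-noise condition $N\ge K+1$ for noncoherent sources does not carry over, whatever the algorithm. By the fourth, minimum trace factor analysis can fail to return $X$ far above the identifiability threshold.

## VIII. Conclusion

A uniform linear array with $2K$ sensors identifies $K$ arbitrarily correlated sources even when the noise powers are unknown and unequal. For Gaussian data, the frequencies can be estimated at the same rate in $\sigma$ and $L$ that [1] established for white noise. At high signal-to-noise ratio, the worst-case asymptotic variance is also unchanged to leading order.

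Two questions remain open. We do not know a stable polynomial-time estimator that covers every configuration when $2K\le N<3K$. For noncoherent sources and even $K$, we have shown only that the smallest sufficient array size is greater than $3K/2$ and at most $2K$.

## Appendix

### A. Proof of Theorem 4

The hypothesis on $\widehat R$ gives

$$|\langle q,r\rangle_{\widehat R}-\langle q,r\rangle_R|\le\epsilon\|q\|_R\|r\|_R. \tag{19}$$

If $p$ divides $q$, then $\mathrm{Re}\langle q_-,q_+\rangle_R\le0$ by (3). Therefore

$$\mathrm{Re}\langle q_-,q_+\rangle_{\widehat R}\le\epsilon\|q_-\|_R\|q_+\|_R\le\frac{\epsilon}{1-\epsilon}\|q_-\|_{\widehat R}\|q_+\|_{\widehat R},$$

which proves the first claim.

*Step 1: Bounds on the signal output.* Suppose that $p_{\mathcal W}$ divides $q$ and that $q^\lambda$ vanishes on $\mathcal Z$. Put $s=\|q\|_X$ and $b=\|q\|_Q$. By (3), (5), (12) and (19),

$$s^2=\mathrm{Re}\langle q_-,q_+\rangle_R\le\eta\|q_-\|_R\|q_+\|_R. \tag{20}$$

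The parallelogram law gives $\|q_-\|_R\|q_+\|_R\le\|q\|_R^2+\|q^\lambda\|_R^2=s^2+2b^2$. Since $\eta\le1/2$, we obtain

$$s\le2\sqrt\eta\,b. \tag{21}$$

For a finer bound, note that $\|q_\pm\|_X=s$, $\|q_\pm\|_Q\le2b$ and $\|q_-\|_Q\le N|\lambda-1|b$. Substituting $\|q_\pm\|_R\le s+\|q_\pm\|_Q$ into (20) gives $s^2\le\eta(s^2+4bs+2Nb^2|\lambda-1|)$. Hence

$$s^2\le8\eta bs+4\eta Nb^2|\lambda-1|. \tag{22}$$

*Step 2: Matching the nodes.* Put $d=K4^K\Gamma\sigma\sqrt\eta/\kappa(\mathcal W)$. By (12),

$$d\le\frac{\theta\Delta}{4KN}\le\frac{\Delta}{8K}.$$

Fix $j$ with $z_j\notin\mathcal W$, and apply Lemma 2 with $u=u_j$. Since $|u_j(z_j)|=\kappa_j^{-2}$, inequality (9) becomes

$$1\le\sum_k\frac{\kappa_j\|q_k\|_X}{\sqrt{\rho_j}\,\kappa_k(\mathcal W)\,|z_j-w_k|}. \tag{23}$$

Multiplication by $\zeta-w$ with $|w|=1$ at most doubles the norm of a polynomial. Thus $\|q_k\|\le2^{2K-1}\|u_j\|$, and (21) gives $\|q_k\|_X\le4^K\sigma\sqrt\eta\|u_j\|$. The $k$th term of (23) is therefore at most $d/(K|z_j-w_k|)$.

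It follows that every $z_j$ is within distance $d$ of $\mathcal W$. The true nodes are at least $4\Delta$ apart, so their nearest points in $\mathcal W$ are distinct. Label these points $w_j$, and put $d_j=|w_j-z_j|\le d$. This proves the first bound in (13).

*Step 3: Isolating one term.* Assume $d_j>0$, since otherwise there is nothing to prove. For $k\ne j$ we have $|z_j-w_k|\ge3\Delta$, so these terms of (23) sum to at most $d/(3\Delta)\le1/24$. Moreover,

$$\kappa_j(\mathcal W)\ge\kappa_j\Big(1-\frac d{2\Delta}\Big)^{K-1}\ge\frac{15}{16}\kappa_j.$$

With $s=\|q_j\|_X$, inequality (23) now yields

$$d_j\le\frac{5s}{4\sqrt{\rho_j}}. \tag{24}$$

*Step 4: The noise output of $q_j$.* Write $\lambda_j=w_j/z_j$, so that $|\lambda_j-1|=d_j$. The polynomial

$$\lambda_j^{K-1}q_j=u_j\prod_k(\zeta-w_k)\prod_{k\ne j}(\zeta-\lambda_jz_k)$$

is obtained from $h_j$ by moving $2K-1$ roots on the unit circle, each by at most $d$.

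If a beam $r$ has a root $z$ with $|z|=1$, then every coefficient of $r/(\zeta-z)$ has modulus at most $\sum_n|r_n|\le\sqrt N\|r\|$. One move therefore changes $r$ by at most $Nd\|r\|$. Consequently,

$$\|\lambda_j^{K-1}q_j-h_j\|\le(e^{2KNd}-1)\|h_j\|\le4KNd\|h_j\|\le\theta\|h_j\|,$$

and so $b=\|q_j\|_Q\le\sqrt{\rho_j}\,\bar\nu_j$.

Finally, insert (24) into (22) and divide by $s>0$. This gives $s\le8\eta b+5\eta Nb^2/\sqrt{\rho_j}$. Using (24) again, we obtain $d_j\le10\eta(\bar\nu_j+N\bar\nu_j^2)$. ∎

### B. Proof of Theorem 8

Write $h=h_j^\star$. The optimality condition for minimizing $\|h\|_Q$ subject to (10) is

$$b:=Q\bar h=\sum_k\big(\alpha_ka(z_k)+\beta_ka'(z_k)\big)$$

for some complex $\alpha_k$ and $\beta_k$. Multiplying by $h^T$ shows that $\beta_j=\|h\|_Q^2$.

Put $\omega_k=|\beta_k|/\sqrt{\rho_k}$, and choose $c_k$ with $|c_k|^2=\rho_k$ and $ic_kz_k\omega_k=\beta_k$. For real $s$ near zero, consider the fully coherent models

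$$x(s)=\sum_k(c_k+s\alpha_k)\,a(z_ke^{is\omega_k}),\qquad R(s)=x(s)x(s)^H+Q.$$

At $s=0$ we have $\Sigma=cc^H$, $x'=b$ and $R'=bx^H+xb^H$. Since $h^Tx=0$, we also have $R\bar h=b$. Hence $x^HR^{-1}b=0$ and $b^HR^{-1}b=\|h\|_Q^2$. The Fisher information for $s$ is therefore

$$L\,\mathrm{tr}\big[(R^{-1}R')^2\big]=2L\|h\|_Q^2\,x^HR^{-1}x\le2L\|h\|_Q^2.$$

Along this path, $df_j/ds=\|h\|_Q^2/(2\pi\sqrt{\rho_j})$. The Cramér–Rao inequality gives (15). ∎

### C. Proof of Theorem 9

Write $h=h_j^\star$ and $\dot q(\zeta)=i\zeta q'(\zeta)$. Put $\delta=\max_k|\hat z_k-z_k|+\|\widehat R-R\|$, so that $\delta^2=o_P(L^{-1/2})$.

The $2K$ constraints (10) are linearly independent, and $\|\cdot\|_R=\|\cdot\|_Q$ on their solution set. The constrained minimizer depends smoothly on the nodes and on the covariance. Hence $\hat h=h+O_P(\delta)$. By (10),

$$\|h^{e^{i\omega}}\|_R^2=\|h\|_Q^2+\rho_j\omega^2+O(\omega^3),$$

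and so $\hat\phi''(0)=2\rho_j+O_P(\delta)$.

Next, $\hat\phi'(0)=2\,\mathrm{Re}\langle\hat h,\dot{\hat h}\rangle_{\widehat R}$. We split $\widehat R=Q+X+(\widehat R-R)$. The term in $Q$ vanishes exactly, because steering preserves the noise power. For the term in $X$, the constraints at the estimated nodes give

$$\hat h(z_k)=2\pi iz_j(f_j-\hat f_j)\delta_{jk}+O_P(\delta^2),\qquad \dot{\hat h}(z_k)=iz_j\delta_{jk}+O_P(\delta).$$

It follows that

$$\hat\phi'(0)=4\pi\rho_j(f_j-\hat f_j)+2\,\mathrm{Re}\langle h,\dot h\rangle_{\widehat R-R}+O_P(\delta^2).$$

Substituting into (16), we obtain

$$\tilde f_j-f_j=\frac{\mathrm{Re}\langle h,\dot h\rangle_{\widehat R-R}}{2\pi\rho_j}+o_P(L^{-1/2}).$$

The numerator is a centered average of $L$ independent copies of $\mathrm{Re}(\xi_1\bar\xi_2)$, where $\xi_1=h^Ty$ and $\xi_2=\dot h^Ty$. With $m_r=\sum_nn^r\sigma_n^2|h_n|^2$, we have

$$\mathbb E|\xi_1|^2=m_0,\qquad \mathbb E|\xi_2|^2=\rho_j+m_2,\qquad \mathbb E\,\xi_1\bar\xi_2=-im_1.$$

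The fourth-moment formula for circular Gaussian variables gives

$$\mathrm{Var}\,\mathrm{Re}(\xi_1\bar\xi_2)=\tfrac12\big(m_0\rho_j+m_0m_2-m_1^2\big)=\tfrac12\rho_j^2\nu_j^2(1+v_j\nu_j^2).$$

The central limit theorem completes the proof. ∎

### D. Proof of Theorem 10

Each $I_m^c$ has $N-K-1\ge K$ elements. A $K\times K$ minor of $A_{I_m^c}$ is a nonzero trigonometric polynomial in the frequencies, so it vanishes only on a null set. If $N\ge3K$, then $I_m^c$ has at least $2K-1$ elements in at most two runs, and so contains $K$ consecutive indices. This proves the claims about $\beta$.

We use two known results. The first is Schur's inequality, $\lambda_{\min}(B\odot C)\ge\lambda_{\min}(C)\min_kB_{kk}$ for $B,C\ge0$. The second is from [5], in the form stated in [1, Lemma 12]. If $M\ge K+1$ and $U$ is the range of $A_M$, then ESPRIT applied to a $K$-dimensional subspace $\widehat U$ satisfies

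$$\mathrm{md}\le\frac{2^{2K+4}K^{3/2}\sqrt M}{\sigma_K(A_M)}\,\|\sin\Theta(\widehat U,U)\|. \tag{25}$$

Work on the event of Lemma 5. Put $\widehat\Sigma=SS^H/L$ and $W=\widehat R-A\widehat\Sigma A^H-Q$. The blocks of $\widehat C$ give

$$\widehat\Sigma_{kk}\ge\rho/2,\qquad \|W\|\le\epsilon\big(2\sigma\|X\|^{1/2}+\sigma^2\big).$$

Since $\mathcal H(Q)=0$, we have $\mathcal H(\widehat R)=A_MB+\mathcal H(W)$, where $\|\mathcal H(W)\|\le\sqrt P\|W\|$. The matrix $B$ has blocks $Z^m\widehat\Sigma A_{I_m^c}^H$, with $Z=\mathrm{diag}(z_k)$. Therefore

$$BB^H\ge\beta^2\sum_{m=0}^{P-1}Z^m\widehat\Sigma^2Z^{-m}=\beta^2\,\widehat\Sigma^2\odot\big(A_P^T\overline{A_P}\big).$$

Schur's inequality, together with $(\widehat\Sigma^2)_{kk}\ge(\widehat\Sigma_{kk})^2$ and $P\ge M$, gives $\sigma_K(B)\ge\beta\rho\,\sigma_K(A_M)/2$.

Let $v$ be a unit vector orthogonal to the estimated subspace $\widehat U\subset\mathbb C^{K+1}$. It minimizes $\|v^H\mathcal H(\widehat R)\|$. Since $A_MB$ has a left null vector, this minimum is at most $\|\mathcal H(W)\|$. The projection of $v$ onto $U$ has norm $\|\sin\Theta(\widehat U,U)\|$. Thus

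$$\sigma_K(B)\,\sigma_K(A_M)\,\|\sin\Theta(\widehat U,U)\|\le\|v^HA_MB\|\le2\sqrt P\|W\|.$$

Substituting into (25) gives (18). ∎

### E. Proof of Proposition 11

An ambiguity persists when sensors are removed from the end of the array. In the first three statements it therefore suffices to construct one for the largest $N$ concerned.

*Statement 1.* A $(2K-1)\times2K$ Vandermonde matrix with distinct nodes has a null vector with no zero entry. Splitting the nodes into halves gives $Ac=A'c'$. Take $\Sigma=cc^H$ and $\Sigma'=c'c'^H$.

*Statement 2.* Let $N=3K-1$ and $b>0$, and let the $z_k$ be the $K$th roots of $b^{-2}$. Then

$$x_b=\frac bK\sum_kz_k^{1-K}a(z_k)=b\,e_{K-1}+b^{-1}e_{2K-1}.$$

The off-diagonal part of $x_bx_b^H$ does not depend on $b$, and the change in its diagonal can be absorbed by $Q$. Hence the nodes are not determined.

Conversely, let $N\ge3K$. The block of $R$ with rows $K,\dots,3K-1$ and columns $0,\dots,K-1$ equals $A_{2K}B$, where $B=\mathrm{diag}(z_k^K)\Sigma A_K^H$ has no zero row. For a polynomial $q$ of degree at most $K$, the products of this block with the coefficient vectors of $q,\zeta q,\dots,\zeta^{K-1}q$ form the matrix $A_K\,\mathrm{diag}(q(z_k))\,B$. This matrix vanishes exactly when $q$ vanishes at every node. Thus $R$ determines the nodes.

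*Statement 3.* For $0<c<1$, let

$$X_c=\frac1c\begin{bmatrix}c\\1\\c\end{bmatrix}\begin{bmatrix}c\\1\\c\end{bmatrix}^T+(1+c)\begin{bmatrix}1\\0\\-1\end{bmatrix}\begin{bmatrix}1\\0\\-1\end{bmatrix}^T=\begin{bmatrix}1+2c&1&-1\\1&1/c&1\\-1&1&1+2c\end{bmatrix}.$$

Put $m=K/2$ and $N=3m$. The matrix $X_c\otimes I_m$, with $I_m$ here the identity, is positive semidefinite of rank $K$. Its range is defined by $x_n-2cx_{n+m}+x_{n+2m}=0$ for $0\le n<m$. This is the range of the Vandermonde matrix whose nodes are the roots of $\zeta^{2m}-2c\zeta^m+1$, which are distinct and lie on the unit circle.

Hence $X_c\otimes I_m=A\Sigma A^H$ with $\Sigma>0$, and $\Sigma=I/m$ when $c=1/2$. Moving $c$ slightly away from $1/2$ changes the frequencies but alters only the diagonal of $X_c\otimes I_m$. The noise powers absorb this change.

*Statement 4.* We use a polynomial of the kind employed in [21]. Let $m=\lceil K/2\rceil$, and define $F$ by

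$$F(\sin^2\varphi)=\Big(\frac{\sin m\varphi}{m\sin\varphi}\Big)^4.$$

Then $F$ is a polynomial of degree $2m-2\le K-1$ with $F(0)=1$. Since $N\le3m^2/4$,

$$\sum_{n=1}^{N-1}|F(n/N)|\le\frac{\pi^2N^2}{6m^4}<1.$$

Replace $n$ by $(e^{i\alpha n}-1)/(i\alpha)$ for a small $\alpha>0$, and perturb the resulting amplitudes so that none is zero. This gives a $K$-term exponential sum $x$ with nodes on the unit circle and $\delta:=|x_0|-\sum_{n\ge1}|x_n|>0$.

For such $x$, the matrix $X=xx^H$ does not have minimum trace. This is Ledermann's criterion (see [13, Section 3.2]), and we include a direct check. Let

$$D=\delta\,\mathrm{diag}(-|x_0|,|x_1|,\dots,|x_{N-1}|),$$

so that $\mathrm{tr}\,D=-\delta^2$. For every $y$ we have $|x_0y_0|\le|x^Hy|+\sum_{n\ge1}|x_ny_n|$. The Cauchy–Schwarz inequality then gives

$$|x_0||y_0|^2\le\frac{|x^Hy|^2}{\delta}+\sum_{n\ge1}|x_n||y_n|^2.$$

Thus $X+D\ge0$. This matrix has the same off-diagonal entries as $X$ and a smaller trace. ∎
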